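# Lack of finite-time stabilization for the heat equation with dynamic boundary conditions in a star-shaped Lipschitz domain of dimension $N\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bounded $C^2$ domain, interior impulses stabilize the heat equation with dynamic boundary conditions and surface diffusion in finite time. For Dirichlet conditions, the underlying observability estimate holds in every locally star-shaped Lipschitz domain. We show that this extension is false for dynamic boundary conditions. For every $N\ge4$ we construct a star-shaped Lipschitz domain in $\mathbb R^N$, smooth outside a submanifold of codimension two, and an initial state that cannot be steered to zero in any time, from any region compactly contained in the domain, by impulses or by distributed controls. The proof builds quasimodes near the boundary with error $\mathrm e^{-\lambda^p}$, for any prescribed $p>1$. Their surface diffusion coefficients are then produced by corrugating the boundary with bounded slopes.

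## 1 Introduction

This paper asks how much regularity of the boundary is needed to steer the heat equation with dynamic boundary conditions to rest.

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. Let $\omega\Subset\Omega$ be open, and let $0<\tau_0<\tau_1<\dots<T$ be finitely many times or a sequence tending to $T$. Consider

$$
\begin{cases}
\partial_t\psi-\Delta\psi=\mathbb 1_\omega f&\text{in }\Omega,\ t\ne\tau_k,\\
\partial_t\psi_\Gamma-\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=0,\quad \psi_\Gamma=\psi_{|\Gamma}&\text{on }\Gamma,\ t\neq\tau_k,\\
\Psi(\tau_k)=\Psi(\tau_k^-)+(\mathbb 1_\omega h_k,0),\\
\Psi(0)=\Psi_0.
\end{cases}\tag{1.1}
$$

The state $\Psi=(\psi,\psi_\Gamma)$ lies in $\mathbb L^2=L^2(\Omega)\times L^2(\Gamma)$, whose norm is written $\|\cdot\|$. The controls are $h_k\in L^2(\omega)$ and $f\in L^2(\omega\times(0,T))$. The operator $\Delta_\Gamma$ is the Laplace–Beltrami operator of the metric induced by $\mathbb R^N$. This boundary condition describes a wall that stores and conducts heat [8].

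In smooth domains, null controllability by distributed controls was proved by Maniar, Meyries and Schnaubelt [12]; see [6] for a survey. Chorfi, El Guermai, Maniar and Zouhair showed that uncontrolled solutions $U=(u,u_\Gamma)$ satisfy

$$
\|U(T)\|\le \mathrm e^{C(1+1/T)}\|u(T)\|_{L^2(\omega)}^{\beta}\|U(0)\|^{1-\beta}\tag{1.2}
$$

for some $\beta\in(0,1)$, first in smooth convex domains [4] and then in $C^2$ domains [5]. In [5] they deduce finite-time stabilization by impulse feedback, following Buffe and Phung [2]. A recent use of that method is [16].

Convexity is removed in [5] by using that a $C^2$ domain is locally star-shaped. For Dirichlet conditions this property makes smoothness unnecessary. Apraiz, Escauriaza, Wang and Zhang [1, Theorems 1, 3 and 6] proved observability, the spectral inequality and the analogue of (1.2) in every bounded, locally star-shaped Lipschitz domain. We show that the results of [5] do not extend to this class, even for globally star-shaped domains. We know of no earlier counterexample for (1.1).

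For a Lipschitz function $F:\mathbb S^{N-1}\to[1,2]$, set
$$\Omega_F=\{r\sigma:\ \sigma\in\mathbb S^{N-1},\ 0\le r<F(\sigma)\},\qquad \Gamma_F=\partial\Omega_F .$$
This is a Lipschitz domain, star-shaped with respect to the origin, so the Dirichlet results of [1] apply to it.

**Definition 1.1.** A datum $\Psi_0\in\mathbb L^2$ is *steerable* if $\lim_{t\to T^-}\|\Psi(t)\|=0$ for some choice of $T$, $\omega\Subset\Omega$, $(\tau_k)$, $(h_k)$ and $f$.

No bound or feedback structure is imposed on the impulses. Finite-time stabilizability in the sense of [5] and null controllability each imply that all data are steerable. Our main result is the following; the energy space $\mathbb H^1$ is defined in Section 2.

**Theorem 1.2.** *Let $N\ge4$. There is a Lipschitz function $F$, of class $C^\infty$ outside a submanifold diffeomorphic to $\mathbb S^1\times\mathbb S^{N-3}$, such that in $\Omega=\Omega_F$ some $\Psi_0\in\mathbb H^1$ is not steerable. Moreover, the steerable data form a meagre subset of $\mathbb L^2$.*

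It follows from the existence of very accurate quasimodes. Let $\mathbf A$ be the generator of the uncontrolled system and $\Pi_\Lambda$ the spectral projection of $-\mathbf A$ on $[0,\Lambda]$. Write $\operatorname{Res}(U,\lambda)$ for the norm of $(\mathbf A+\lambda)U$ in the dual of $\mathbb H^1$.

**Theorem 1.3.** *Let $N\ge4$ and $p>1$. There are a function $F$ with the regularity stated in Theorem 1.2, numbers $\lambda_n\ge n$, and $U_n\in\mathbb H^1(\Omega_F)$ with $\|U_n\|=1$, such that*
$$\operatorname{Res}(U_n,\lambda_n)\le \mathrm e^{-\lambda_n^p}.$$
*The supports of the $U_n$ are disjoint and eventually leave every compact subset of $\Omega_F$. For every $T>0$ and $\omega\Subset\Omega_F$, the following hold for large $n$.*

1. *The solution $U(t)=\mathrm e^{t\mathbf A}U_n$ satisfies*
$$\|U(T)\|\ge\tfrac12\mathrm e^{-\lambda_nT},\qquad \sup_{0\le t\le T}\|u(t)\|_{L^2(\omega)}\le \mathrm e^{-\lambda_n^p/2}.$$
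*In particular (1.2) fails for all $C$ and all $\beta\in(0,1)$.*
2. *The sum of eigenfunctions $Z=(z,z_\Gamma)=\Pi_{2\lambda_n}U_n$ is nonzero, and $\|z\|_{L^2(\omega)}\le4\mathrm e^{-\lambda_n^p}\|Z\|$.*

**Remark.** The scale $\mathrm e^{-\lambda^p}$ is the worst possible. Every Lipschitz domain satisfies a spectral inequality with constant $\mathrm e^{\Lambda^{p_0}}$ for some finite $p_0$ (Proposition 4.1).

Theorem 1.3 rests on a local construction. For $X=(X_1,X_2)\in\mathbb R^2\times\mathbb R^{N-2}$, put $\rho(X)=(\rho_1,\rho_2)=(|X_1|,|X_2|)$.

**Theorem 1.4.** *Let $N\ge4$ and $p>1$. There is $L=L(N,p)$ with the following property. Let $P\in\mathbb R^2$ satisfy $|P|=\sqrt2$ and $|P-(1,1)|\le\frac1{100}$, and let $0<H\le\frac1{100}$. For an unbounded set of $\lambda>0$ there exist:*

- *an $L$-Lipschitz function $F\in C^\infty(\mathbb S^{N-1})$ with $|F-\sqrt2|\le2H$, such that $F(\sigma)=\sqrt2$ whenever $|\rho(\sqrt2\sigma)-P|\ge H$;*
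- *an element $U\in\mathbb H^1(\Omega_F)$, supported in $\{|\rho-P|<2H\}$, with $\|U\|=1$ and $\operatorname{Res}(U,\lambda)\le \mathrm e^{-2\lambda^p}$.*

By (2.1) below, this also limits the result of [5] within its own class of domains. For $N\ge4$, fixed $T,\beta$ and $\omega=\{|X|<1\}$, the best constant in (1.2) is unbounded over these smooth, uniformly Lipschitz, star-shaped domains.

The construction places a narrow ridge on a ball. Along the ridge, waves of increasing frequency take over from one another, alternating between two angular variables. This device goes back to Pliś [15] and Miller [13]; see [10, 7] for recent versions. Here it must be carried by the trace of a solution of the constant-coefficient equation $\Delta u+\lambda u=0$. This is possible because narrow wedges allow very fast decay, as in Escauriaza's example described in [11]. The variable surface coefficients are then produced by corrugations in the manner of Nash [14], arranged so that the boundary remains a radial graph. The use of accumulating quasimodes against observability follows Castro and Zuazua [3].

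Section 2 contains the setting and three lemmas. Theorems 1.4 and 1.3 are proved in Section 3, and Theorem 1.2 in Section 4.

## 2 Functional setting

All functions are real. Let $\mathbb H^1=\{(u,u_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):u_{|\Gamma}=u_\Gamma\}$, and set
$$\mathfrak a(U,Z)=\int_\Omega\nabla u\cdot\nabla z+\int_\Gamma\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma z_\Gamma,\qquad \|U\|_{\mathbb H^1}^2=\|U\|^2+\mathfrak a(U,U).$$
The form $\mathfrak a$ is closed and densely defined in $\mathbb L^2$. The associated operator $-\mathbf A$ is selfadjoint and nonnegative, and has compact resolvent. For $C^2$ domains it is the operator of [5]. Between pulses, (1.1) means $\Psi'=\mathbf A\Psi+(\mathbb 1_\omega f,0)$. By definition,
$$\operatorname{Res}(U,\lambda)=\sup\{|\mathfrak a(U,Z)-\lambda\langle U,Z\rangle|:\ \|Z\|_{\mathbb H^1}\le1\}.$$

For $\lambda\ge1$ we have
$$
\begin{aligned}
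\|\mathrm e^{t\mathbf A}U-\mathrm e^{-t\lambda}U\|&\le(2+t\sqrt{1+2\lambda})\operatorname{Res}(U,\lambda),\\
\|U-\Pi_{2\lambda}U\|&\le2\operatorname{Res}(U,\lambda).
\end{aligned}\tag{2.1}
$$
Indeed, in the spectral variable $\mu\geq0$ the residual corresponds to the multiplier $|\mu-\lambda|/\sqrt{1+\mu}$, which is at least $1/2$ for $\mu\ge2\lambda$. For $\mu\le2\lambda$, use $|\mathrm e^{-t\mu}-\mathrm e^{-t\lambda}|\le t|\mu-\lambda|$.

If $F$ is $L$-Lipschitz, a radial bi-Lipschitz map of $\mathbb R^N$ sends the unit ball onto $\Omega_F$. Hence there is an extension operator $H^1(\Omega_F)\to H^1(\mathbb R^N)$, and
$$\|z\|_{L^2(\Gamma_F)}^2\le C\|z\|_{L^2(\Omega_F)}\|z\|_{H^1(\Omega_F)},\tag{2.2}$$
with constants depending only on $N$ and $L$.

### 2.1 The weight function

The first lemma solves an equation in a narrow sector with prescribed fast decay and no boundary condition. It uses the classical duality with a Carleman estimate [9].

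**Lemma 2.1.** *Let $\gamma\ge4$ be an integer. For every sufficiently small $\delta>0$ there are $\varepsilon\in(0,\frac1{10})$ and $\mu_*$ with the following property. Let $W$ be a bounded open subset of $\{(\xi,\eta):\xi>1,\ |\eta|<2\varepsilon\xi\}$. Let $\mu\ge\mu_*$, and let $V\in C^1(\overline W)$ satisfy $V\ge0$ and $|\nabla V|\le\mu^2$. Then for each $G\in L^2(W)$ there is a solution of $(\Delta-V)w=G$ in $W$ with*
$$\|\mathrm e^{2\delta\mu\xi^\gamma}w\|_{L^2(W)}\le\|\mathrm e^{4\delta\mu\xi^\gamma}G\|_{L^2(W)}.$$

*Proof.* Put
$$\varphi=-3\delta\xi^\gamma+\xi^{\gamma-1}\eta+\gamma\xi^{\gamma-2}\eta^2,\qquad q=\gamma\xi^{\gamma-2}.$$
For $\delta=0$, at the point $(1,0)$,
$$\nabla\varphi=(0,1),\qquad \nabla^2\varphi=\begin{pmatrix}0&\gamma-1\\ \gamma-1&2\gamma\end{pmatrix}.$$
There $\nabla^2\varphi+qI\ge I$ and $(\nabla^2\varphi-qI)(\nabla\varphi,\nabla\varphi)=\gamma$. By continuity and homogeneity, if $\delta$ and then $\varepsilon$ are small, we have throughout the sector
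$$\nabla^2\varphi+qI\ge0,\qquad(\nabla^2\varphi-qI)(\nabla\varphi,\nabla\varphi)\ge3\xi^{3\gamma-4},$$
$$|\nabla\varphi|\le2\xi^{\gamma-1},\qquad 2\delta\xi^\gamma\le-\varphi\le4\delta\xi^\gamma .$$

For $z\in C_c^\infty(W)$ let $\mathcal Pz=\mathrm e^{\mu\varphi}(\Delta-V)(\mathrm e^{-\mu\varphi}z)$. Then $\mathcal Pz-2\mu qz=\mathcal Sz+\mathcal Az$, where
$$\mathcal Sz=\Delta z+(\mu^2|\nabla\varphi|^2-V)z,\qquad\mathcal Az=-2\mu\nabla\varphi\cdot\nabla z-\mu(\Delta\varphi+2q)z.$$
Integration by parts gives
$$
\begin{aligned}
\int\mathcal Sz\,\mathcal Az={}&2\mu\int(\nabla^2\varphi+qI)(\nabla z,\nabla z)+2\mu^3\int(\nabla^2\varphi-qI)(\nabla\varphi,\nabla\varphi)z^2\\
&+\mu\int\Big(2qV-\nabla V\cdot\nabla\varphi-\tfrac12\Delta(\Delta\varphi+2q)\Big)z^2\\
\ge{}&(4\mu^3-C\mu)\int\xi^{3\gamma-4}z^2 .
\end{aligned}
$$
The left side is at most $\frac14\int(\mathcal Sz+\mathcal Az)^2\le\frac12\int(\mathcal Pz)^2+2\mu^2\int q^2z^2$. Since $q^2\le\gamma^2\xi^{3\gamma-4}$, we get $\|z\|_{L^2}\le\|\mathcal Pz\|_{L^2}$ for large $\mu$.

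It follows that, for $\zeta\in C_c^\infty(W)$,
$$\Big|\int G\zeta\Big|\le\|\mathrm e^{-\mu\varphi}G\|_{L^2}\,\|\mathrm e^{\mu\varphi}(\Delta-V)\zeta\|_{L^2}.$$
The Hahn–Banach theorem gives a distributional solution with $\|\mathrm e^{-\mu\varphi}w\|_{L^2}\le\|\mathrm e^{-\mu\varphi}G\|_{L^2}$. ∎

### 2.2 Zonal harmonics

**Lemma 2.2.** *Let $n,k\ge1$, and let $Y$ be the zonal harmonic of degree $k$ on $\mathbb S^n$ equal to $1$ at the pole. Then $|\nabla^iY|\le Ck^i$ for $i\le3$, and $Y^2+|\nabla Y|^2\ge ck^{2-2n}$, with $c,C>0$ depending only on $n$.*

*Proof.* Let $\Lambda=k(k+n-1)$, let $\vartheta$ be the polar angle, and set $\mathcal E=Y^2+Y_\vartheta^2/\Lambda$. By parity we may assume $\vartheta\le\pi/2$. The equation for $Y$ gives $\mathcal E'=-2(n-1)\cot\vartheta\,Y_\vartheta^2/\Lambda$. Thus $\mathcal E\le1$, and $\mathcal E\sin^{2n-2}\vartheta$ is nondecreasing. The first fact gives $Y\ge\frac12$ for $\vartheta\le1/(2\sqrt\Lambda)$, and the second then gives the lower bound. The upper bounds follow from $|Y|\le1$ and elliptic estimates at scale $1/k$. ∎

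### 2.3 Corrugation of radial graphs

**Lemma 2.3.** *Let $O\Subset O'\subset\mathbb S^{N-1}$ be open. Let $F_0:\mathbb S^{N-1}\to[\sqrt2,\frac32]$ be $L_0$-Lipschitz, smooth in $O$, and equal to $\sqrt2$ outside $O$. Let $g_0$ be the induced metric on $\Gamma_{F_0}$. Let $g$ be a measurable metric with $g_0\le g\le K_0g_0$, equal to $g_0$ except over $O$.*

*Then there are $L=L(N,L_0,K_0)$, smooth $L$-Lipschitz functions $F_i$ equal to $\sqrt2$ outside $O'$, and $L$-bi-Lipschitz maps $\Theta_i$ of $\Gamma_{F_0}$ onto $\Gamma_{F_i}$, such that $F_i\to F_0$ and $\Theta_i\to\mathrm{id}$ uniformly, and the metrics $g_i$ pulled back by $\Theta_i$ tend to $g$ almost everywhere.*

*Proof.* Put $n=N-1$. We first treat an affine model.

Give $\mathbb R^n\times\mathbb R$ a constant inner product. Let $\Theta:\mathbb R^n\to\mathbb R^n\times\mathbb R$ be affine, with invertible first component $\kappa$. Let $Q\subset\mathbb R^n$ be bounded and open, $\zeta$ a unit linear form, and $c>0$. We add $c\,\zeta\otimes\zeta$ to the induced metric on most of $Q$. Call a quantity *controlled* if it is bounded in terms of upper bounds for $c$, $\|D\Theta\|$, $\|D\kappa^{-1}\|$ and the ellipticity of the inner product.

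Decompose the vertical vector as
$$(0,1)=D\Theta\,w+v,\qquad w\in\ker\zeta,\quad v\perp D\Theta(\ker\zeta).$$
Then $|w|$, $|v|$ and $|v|^{-1}$ are controlled, and $\langle v,D\Theta\,\cdot\rangle=a\zeta$ for a controlled number $a$. The equation $|v|^2s^2+2as=c$ has controlled roots $s_-<0<s_+$.

Choose $\chi\in C_c^\infty(Q;[0,1])$ equal to $1$ on an open set of nearly full measure. Then choose a periodic sawtooth $\varsigma$ with slopes $s_\pm$ and very small amplitude. Set $\pi(\sigma)=\chi(\sigma)\varsigma(\zeta(\sigma))$ and
$$\Theta'(\sigma)=\Theta(\sigma)+\pi(\sigma)v=\Theta(\sigma-\pi(\sigma)w)+\pi(\sigma)(0,1).$$
Where $\chi=1$, the induced metric increases by $(|v|^2s_\pm^2+2as_\pm)\,\zeta\otimes\zeta=c\,\zeta\otimes\zeta$.

For small amplitude, $\pi$ has a controlled Lipschitz constant, and $|\partial_w\pi|=|\varsigma\,\partial_w\chi|\le\frac12$. So $\sigma\mapsto\sigma-\pi(\sigma)w$ maps each line parallel to $w$ onto itself, with derivative at least $\frac12$. It is therefore bi-Lipschitz with controlled constant, and it is the identity outside a compact subset of $Q$. The first component of $\Theta'$ is $\kappa$ composed with this map. Hence the image of $\Theta'$ is a graph with controlled Lipschitz constant.

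The map $\Theta'$ is affine on finitely many disjoint open sets which nearly fill $Q$, and we can repeat the operation in each of them. A nonnegative quadratic form is a sum of at most $n$ squares, so at most $n$ rounds add any such form. The perturbation is compactly supported in $Q$. Its supremum and the exceptional measure are as small as we wish, while the Lipschitz bounds do not depend on them.

In the general case, use polar coordinates $(\sigma,r)$ and parametrize $\Gamma_{F_0}$ by $\sigma\mapsto(\sigma,F_0(\sigma))$. Cover $O$, up to small measure, by finitely many disjoint small cubes in charts of distortion at most $2$. On each cube, linearize the parametrization, freeze the ambient metric, and replace $g-g_0$ by its mean. Add the perturbation given by the affine model to the true parametrization.

We obtain Lipschitz maps $(\kappa_i,f_i)$, where $\kappa_i$ is a bi-Lipschitz homeomorphism of the sphere, with constants depending only on $N,L_0,K_0$. As the mesh, the amplitudes and the exceptional measure tend to zero, their induced metrics tend to $g$ in measure.

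Finally let $F_i$ be a mollification of $f_i\circ\kappa_i^{-1}$, and let $\Theta_i$ be given by $(\kappa_i,F_i\circ\kappa_i)$. Gradients of mollifications converge almost everywhere, and $\kappa_i$ is bi-Lipschitz. So a fine enough mollification preserves the convergence in measure, and a subsequence converges almost everywhere. ∎

## 3 Construction of the quasimodes

### 3.1 Proof of Theorem 1.4

The proof has seven steps.

**Step 1. Parameters and geometry.** Fix an integer $\gamma\ge4p$, and put $\Upsilon(z)=z^\gamma(1+(\log_2z)^2)$. Choose $\delta$ admissible in Lemma 2.1 and such that
$$\delta\sup_{(0,8]}|\Upsilon'|\le\tfrac12,\qquad4\delta\,8^\gamma\le1.\tag{3.1}$$
Take $\varepsilon$ from that lemma, and set $K=4^{\gamma+1}\delta^{-2}$ and $M=4K$. These constants depend only on $p$.

Let $\ell=H/32$, and let $J$ be a large integer. For $0\le j\le J$ define
$$r_j=2^{j-J}\ell,\qquad k_j=2^{2J+(\gamma-1)j},\qquad\mu_j=k_jr_j=2^{J+\gamma j}\ell,\qquad\lambda=k_0^2/M .$$
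For $x>0$ define
$$d_j=\log_2(x/r_j),\qquad\Phi=\delta\mu_0(x/r_0)^\gamma,\qquad\Phi_j=(1+d_j^2)\Phi=\delta\mu_j\Upsilon(x/r_j).$$

Constants $C$ are independent of $j$ and $J$. **We write $a\lesssim b$ if $a\le2^{CJ}b$ for all large $J$.** For $x\ge r_0$ we have $\Phi\ge\delta\ell2^J$. Hence any quantity that is $\lesssim\mathrm e^{-c\Phi}$ there, with $c>0$ fixed, tends to zero faster than every $2^{-CJ}$.

Let $\mathbf e=P/\sqrt2$, and introduce Cartesian coordinates $(x,y)$ in the $\rho$-plane by
$$\rho=(\sqrt2+H-x)\mathbf e+y\,\mathbf e^\perp.$$
We also regard $x$ and $y$ as functions of $X$. Set
$$D=\{x>(r_0^2+y^2/\varepsilon^2)^{1/2}\},\qquad\mathcal C=\partial D,$$
$$\Omega_0=\{|X|<\sqrt2\}\cup\{X:\rho(X)\in D,\ x<2H\},\qquad \Gamma_0=\partial\Omega_0.$$
The part of $\overline D$ with $x<H$ lies outside the closed disc $|\rho|\le\sqrt2$, and the segment $\overline D\cap\{x=2H\}$ lies inside the open disc.

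The set $D$ is convex and contains $\rho=0$. Its outer normal is proportional to $(-\varepsilon^2x,y)$, which gives $X\cdot\nu\ge\varepsilon/2$ on the ridge. Hence $\Omega_0=\Omega_{F_0}$, where $\sqrt2\le F_0\le\sqrt2+H$ and $F_0$ has a Lipschitz constant $L_0$ depending only on $\varepsilon$. The function $F_0$ is smooth on $O=\{F_0>\sqrt2\}$, and
$$O\Subset O':=\{\sigma:|\rho(\sqrt2\sigma)-P|<H\}.$$

Put $n_1=1$ and $n_2=N-3$. Here we use $N\ge4$. Let $\iota(j)=1$ for even $j$ and $\iota(j)=2$ for odd $j$. Let $Y_j$ be the zonal harmonic of degree $k_j$ in the variable $X_{\iota(j)}/\rho_{\iota(j)}\in\mathbb S^{n_{\iota(j)}}$, with eigenvalue $\Lambda_j=k_j(k_j+n_{\iota(j)}-1)$. With $\varpi=\rho_1^{n_1/2}\rho_2^{n_2/2}$, every function $v(x,y)$ satisfies
$$(\Delta+\lambda)(\varpi^{-1}vY_j)=\varpi^{-1}(\Delta_{x,y}v-V_jv)Y_j,\qquad V_j=\frac{\Lambda_j}{\rho_{\iota(j)}^2}+\sum_{i=1}^2\frac{n_i(n_i-2)}{4\rho_i^2}-\lambda .$$
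On $W_j=\{0<x<H,\ |y|<2\varepsilon(x+r_j)\}$ we have $|\rho_i-1|\le0.03$. Since $\lambda\le k_0^2/4$, for large $J$ we get there
$$\tfrac12k_j^2\le V_j\le2k_j^2,\qquad|\nabla V_j|\le3k_j^2,\qquad|\nabla^2V_j|\le Ck_j^2 .$$

**Step 2. A rapidly decaying solution in the bulk.** Take $\chi_0\in C_c^\infty((-2,2);[0,1])$ equal to $1$ on $[-1,1]$. Let $\tilde v_j$ solve $\Delta\tilde v_j=V_j\tilde v_j$ in $D\cap\{x<8r_j\}$, with boundary values $\chi_0(d_j)\mathrm e^{-\Phi_j}$. These values vanish for $x\ge4r_j$.

In this region $|\Phi_j'|\le k_j/2$ by (3.1), and $|\Phi_j''|\le Ck_j^2/\mu_j$. So $\mathrm e^{-\Phi_j}$ is a supersolution for large $J$, and so is $\mathrm e^{-k_j(x-4r_j)/2}$. The maximum principle gives
$$0\le\tilde v_j\le\min\big(\mathrm e^{-\Phi_j},\ \mathrm e^{-k_j(x-4r_j)/2}\big).$$

Let $v_j=\chi_1(x/r_j)\tilde v_j$, extended by zero, where $\chi_1$ is smooth, equals $1$ on $(-\infty,6]$ and vanishes on $[7,\infty)$. Let $G_j=(\Delta-V_j)v_j$.

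We apply Schauder estimates on discs of radius $1/k_j$. They are uniform, because $k_j\mathcal C$ is a dilate of a fixed hyperbola by the factor $k_jr_0\ge1$, and $\Phi_j$ has bounded oscillation on these discs. We obtain
$$|\nabla^iv_j|\le Ck_j^i\mathrm e^{-\Phi_j}\quad(i\le3),\qquad v_j=\mathrm e^{-\Phi_j}\ \text{ on }\mathcal C\cap\{|d_j|\le1\},\tag{3.2}$$
$$\operatorname{supp}G_j\subset\{6r_j\le x\le7r_j\},\qquad\|G_j\|_{C^2}\lesssim\mathrm e^{-\mu_j}.\tag{3.3}$$
Extend $G_j$ to $W_j$ by a higher-order reflection in $y$ across $\mathcal C$ and a cutoff, keeping (3.3).

Now use Lemma 2.1 with $\xi=1+x/r_j$, $\eta=y/r_j$, $\mu=\mu_j$ and $V=r_j^2V_j$. In these variables $|\nabla V|\le3r_j\mu_j^2\le\mu_j^2$. We have $\delta\mu_j\xi^\gamma\ge\Phi$ everywhere, and $4\delta\xi^\gamma\le1$ on $\operatorname{supp}G_j$ by (3.1). The lemma gives $w_j$ with
$$(\Delta-V_j)w_j=G_j\ \text{ in }W_j,\qquad\|\mathrm e^{2\Phi}w_j\|_{L^2(W_j)}\lesssim1 .$$
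Also $\mathrm e^{-\mu_j}\le\mathrm e^{-2\Phi}$ on $\operatorname{supp}G_j$. Interior estimates on discs of radius $2^{-CJ}$, on which $\Phi$ has bounded oscillation, yield
$$|\nabla^iw_j|\lesssim\mathrm e^{-2\Phi}\quad\text{on }\overline D\cap\{x\le\ell\},\quad i\le3.\tag{3.4}$$

The function
$$u=\varpi^{-1}\sum_{j=0}^J(v_j-w_j)Y_j$$
solves $\Delta u+\lambda u=0$ in $\Omega_0\cap\{x<\ell\}$, and is $C^3$ up to $\Sigma=\Gamma_0\cap\{x<\ell\}$. Put $E=\max_j\mathrm e^{-\Phi_j}$. For $r_0\le x\le\ell$, some $|d_j|$ is at most $\frac12$. Therefore
$$\mathrm e^{-5\Phi/4}\le E\le\mathrm e^{-\Phi},\qquad|\nabla^iu|\lesssim E\quad(i\le3).\tag{3.5}$$

**Step 3. An approximate equation on the boundary.** In Steps 3 to 5, $\nabla$ and $\operatorname{div}$ refer to the induced metric of $\Sigma$,
$$g_0=ds^2+\rho_1^2g_{\mathbb S^{n_1}}+\rho_2^2g_{\mathbb S^{n_2}},$$
where $s$ is arclength on $\mathcal C$. On $\mathcal C$ we have $|dx/dy|=\varepsilon^{-1}(1-r_0^2/x^2)^{1/2}$, and the curvature is at most $C/r_0$. Thus
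$$|x_{ss}|\le C/r_0,\qquad x_s^2\ge\tfrac12\ \text{ where }d_0\ge\tfrac14.\tag{3.6}$$

Let $\mathsf M$ act by $1,\alpha_1(s),\alpha_2(s)$ on the three factors of the tangent space. Then
$$\operatorname{div}\big(\mathsf M\nabla(b(s)Y_j)\big)=\Big(\varpi^{-2}(\varpi^2b_s)_s-\alpha_{\iota(j)}\Lambda_j\rho_{\iota(j)}^{-2}b\Big)Y_j.\tag{3.7}$$
Put $b_j=\varpi^{-1}v_j$. On $\mathcal C\cap\{|d_j|\le1\}$, define $a_j$ by
$$a_j\Lambda_j\rho_{\iota(j)}^{-2}b_j=\varpi^{-2}(\varpi^2(b_j)_s)_s+k_0^2b_j-\partial_\nu b_j .$$
By (3.2), $b_j=\varpi^{-1}\mathrm e^{-\Phi_j}$ and $|\partial_\nu b_j|\le Ck_jb_j$ there. Moreover $|\Phi_j''|+k_j/r_0\le Ck_j^2/\mu_0$. So, uniformly in $j$ as $J\to\infty$,
$$a_j=\rho_{\iota(j)}^2\,k_j^{-2}\big(k_0^2+\Phi_j'^2x_s^2\big)+o(1),\qquad|\partial_sa_j|\lesssim1.$$

For $|d_j|\le1$,
$$\Phi_j'=\delta k_j(x/r_j)^{\gamma-1}\big(\gamma(1+d_j^2)+2d_j/\ln2\big)\ge2^{1-\gamma}\delta k_j .$$
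Where $d_0\ge\frac14$, this and (3.6) bound $a_j$ from below. Where $d_0<\frac14$, the condition $|d_j|\le1$ forces $j\le1$, so that $k_0\ge2^{1-\gamma}k_j$. In both cases $2/K\le a_j\le K/2$ for large $J$.

Take $\chi_2\in C_c^\infty((-1,1);[0,1])$ equal to $1$ on $[-\frac34,\frac34]$, and choose
$$\alpha_i=1+\sum_{j:\,\iota(j)=i}\chi_2(d_j)(a_j-1).$$
The terms of each sum have disjoint supports, so $2/K\le\mathsf M\le K/2$. Let
$$R=\operatorname{div}(\mathsf M\nabla u)+\lambda Mu-\partial_\nu u .$$
By (3.7), the term $b_jY_j$ contributes nothing to $R$ where $|d_j|\le\frac34$. Elsewhere $\Phi_j\ge\frac32\Phi$. Hence (3.2), (3.4) and (3.5) give
$$|R|+|\nabla R|\lesssim\mathrm e^{-3\Phi/2}\le\mathrm e^{-\Phi/4}E.\tag{3.8}$$

**Step 4. Nondegeneracy of the trace.** We claim that
$$Q:=u^2+|\nabla u|^2\gtrsim E^2\quad\text{on }\Sigma.\tag{3.9}$$
It suffices to prove this for $\varpi u$. At a given point choose $j<J$ with $d:=d_j\in[0,1]$. For all other indices $i\ne j,j+1$ we have $\Phi_i\ge2\Phi$. Up to an error whose value and gradient are $\lesssim\mathrm e^{-3\Phi/4}E$, the function $\varpi u$ therefore equals
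$$u^*=\mathrm e^{-\Phi_j}Y_j+\mathrm e^{-\Phi_{j+1}}Y_{j+1}.$$
Note that $\Phi_j-\Phi_{j+1}=(2d-1)\Phi$.

If $|2d-1|\ge2/\gamma$, one of the two terms and its gradient are $\lesssim\mathrm e^{-2\Phi/\gamma}E$. Lemma 2.2, applied to the other term, gives (3.9).

If $|2d-1|<2/\gamma$, then $d_0\ge\frac14$, so $x_s^2\geq\frac12$. Moreover
$$\Phi_j'-\Phi_{j+1}'=\frac\Phi x\Big(\frac2{\ln2}+\gamma(2d-1)\Big)\ge\frac{\Phi}{2x}\ge1 .$$
Solving a $2\times2$ linear system gives
$$\mathrm e^{-\Phi_j}|Y_j|+\mathrm e^{-\Phi_{j+1}}|Y_{j+1}|\lesssim|u^*|+|\partial_su^*|.$$
The two harmonics depend on different spheres, so also
$$\mathrm e^{-\Phi_j}|\nabla Y_j|+\mathrm e^{-\Phi_{j+1}}|\nabla Y_{j+1}|\le2|\nabla u^*|.$$
Lemma 2.2 again gives (3.9).

**Step 5. An exact equation and its metric.** Let $\theta=R/Q$. By (3.5), (3.8) and (3.9), $|\theta|+|\nabla\theta|\lesssim\mathrm e^{-\Phi/4}E^{-1}$. We have the identity
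$$R=\theta u^2+\theta|\nabla u|^2=\operatorname{div}(\theta u\nabla u)+u\big(\theta u-\operatorname{div}(\theta\nabla u)\big).$$
Define
$$B=(\mathsf M-\theta uI)\nabla u,\qquad m=M-\lambda^{-1}\big(\theta u-\operatorname{div}(\theta\nabla u)\big).$$
Then, exactly,
$$\operatorname{div}B+\lambda mu=\partial_\nu u\quad\text{on }\Sigma.\tag{3.10}$$
Both corrections are $\lesssim\mathrm e^{-\Phi/4}$. For large $J$ we thus have $K^{-1}\le\mathsf M-\theta uI\le K$ and $2K\le m\le8K$.

We now realize the flux $B$ and the density $m$ by a single metric. At each point of $\Sigma$ choose, measurably, a two-dimensional tangent plane containing $\nabla u$ and $B$. On it define
$$\mathsf T=\frac{B\otimes B+(\nabla u)^\perp\otimes(\nabla u)^\perp}{B\cdot\nabla u},$$
where $\perp$ is a rotation by a right angle in that plane. If $\nabla u=0$, take $\mathsf T=I$. Then $\mathsf T$ is symmetric and positive, $\mathsf T\nabla u=B$, $\det\mathsf T=1$ and $\operatorname{tr}\mathsf T\le2K$.

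Identify metrics with endomorphisms by means of $g_0$. Let $g=m\mathsf T^{-1}$ on the chosen plane, and $g=I$ on its orthogonal complement. Then
$$g_0\le g\le16K^2g_0,\qquad\sqrt{\det g}=m,\qquad\sqrt{\det g}\;g^{-1}\nabla u=B.\tag{3.11}$$
Set $g=g_0$ on $\Gamma_0\setminus\Sigma$.

**Step 6. Truncation.** On $\mathbb H^1(\Omega_0)$ consider the form
$$\mathfrak b(v,z)=\int_{\Omega_0}(\nabla v\cdot\nabla z-\lambda vz)+\int_{\Gamma_0}\big(g^{-1}\nabla_{\Gamma_0}v\cdot\nabla_{\Gamma_0}z-\lambda vz\big)\sqrt{\det g}\,dS .$$
Let $\chi(x)$ be smooth, equal to $1$ for $x\le\ell/2$ and to $0$ for $x\ge3\ell/4$. Put $\tilde u=\chi u$.

Green's formula, (3.10) and (3.11) give $\mathfrak b(u,\chi z)=0$ for all $z\in\mathbb H^1(\Omega_0)$. Every term of $\mathfrak b(\chi u,z)-\mathfrak b(u,\chi z)$ contains a derivative of $\chi$. So (3.5) gives
$$|\mathfrak b(\tilde u,z)|\lesssim\mathrm e^{-\Phi(\ell/2)}\|z\|_{\mathbb H^1},\qquad\Phi(\ell/2)=\delta\ell\,2^{-\gamma}\,2^{(\gamma+1)J}.$$

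On $\Sigma\cap\{d_0\le\frac14\}$ we have $\varpi u=\mathrm e^{-\Phi_0}(Y_0+o(1))$ and $\Phi_0\le2^J$. Since $Y_0$ is a cosine, $\|\tilde u\|_{L^2(\Gamma_0)}\gtrsim\mathrm e^{-2^J}$. Finally $\lambda^p\le2^{4pJ}\le2^{\gamma J}$. For large $J$ we conclude that
$$|\mathfrak b(\tilde u,z)|\le\mathrm e^{-3\lambda^p}\,\|\tilde u\|_{L^2(\Gamma_0)}\|z\|_{\mathbb H^1(\Omega_0)}.\tag{3.12}$$

**Step 7. Return to the Euclidean metric.** Fix $J$, and apply Lemma 2.3 to $F_0$ and $g$. The resulting constant $L$ depends only on $N$ and $p$. Write $\Omega_i=\Omega_{F_i}$ and $\Gamma_i=\Gamma_{F_i}$.

Extend $\tilde u$ to a Lipschitz function on $\mathbb R^N$ with compact support in $\{|\rho-P|<2H\}$. Let $\eta_i=i^{-1}+\sup|\Theta_i-\mathrm{id}|$. The functions $e_i=\tilde u\circ\Theta_i^{-1}-\tilde u$ on $\Gamma_i$ are uniformly Lipschitz and are $O(\eta_i)$. For large $i$, define on $\overline{\Omega_i}$
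$$u_i(r\sigma)=\tilde u(r\sigma)+e_i(F_i(\sigma)\sigma)\Big(1-\frac{F_i(\sigma)-r}{\eta_i}\Big)_+ .$$
These functions are uniformly Lipschitz, are supported in $\{|\rho-P|<2H\}$, and satisfy $u_i\circ\Theta_i=\tilde u$ on $\Gamma_0$. They differ from $\tilde u$ on a set of measure $O(\eta_i)$. Hence
$$\mathbb 1_{\Omega_i}(u_i,\nabla u_i)\to\mathbb 1_{\Omega_0}(\tilde u,\nabla\tilde u)\quad\text{in }L^2(\mathbb R^N).$$
Put $U_i=(u_i,u_{i|\Gamma_i})$. Since $\det g\ge1$, we have $\liminf\|U_i\|\ge\|\tilde u\|_{L^2(\Gamma_0)}$.

Let $Z_i=(z_i,z_{i|\Gamma_i})$ be a unit vector of $\mathbb H^1(\Omega_i)$ attaining $\operatorname{Res}(U_i,\lambda)$, and extend $z_i$ to $\mathbb R^N$. Along a subsequence, $z_i\to z$ weakly in $H^1(\mathbb R^N)$ and strongly in $L^2_{\rm loc}$, and $z_i\circ\Theta_i$ converges weakly in $H^1(\Gamma_0)$.

The last limit is the trace of $z$. To see this, apply (2.2) to $z_i-\zeta$, with $\zeta\in C_c^\infty(\mathbb R^N)$ close to $z$ in $H^1$, and use that $\zeta\circ\Theta_i\to\zeta$ uniformly. In particular $\|z\|_{\mathbb H^1(\Omega_0)}\le C(N,p)$.

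Pull the surface integrals back by $\Theta_i$. The metrics $g_i$ are uniformly elliptic and tend to $g$ almost everywhere, so
$$\mathfrak a(U_i,Z_i)-\lambda\langle U_i,Z_i\rangle\longrightarrow\mathfrak b(\tilde u,z).$$
By (3.12), for a large $i$ in the subsequence, $U=U_i/\|U_i\|$ satisfies
$$\operatorname{Res}(U,\lambda)\le2C(N,p)\,\mathrm e^{-3\lambda^p}.$$
This is at most $\mathrm e^{-2\lambda^p}$ if $J$ is large. Taking $F=F_i$ proves Theorem 1.4. ∎

### 3.2 Proof of Theorem 1.3

Choose $P_n\to(1,1)$ and $H_n\to0$, admissible in Theorem 1.4, such that the closed discs with centres $P_n$ and radii $4H_n$ are disjoint and miss $(1,1)$. Let $F_n,\lambda_n,U_n$ be given by that theorem, with $\lambda_n\ge n$ large, and put
$$F=\sqrt2+\sum_n(F_n-\sqrt2).$$
The summands have disjoint supports. So $F$ is $L$-Lipschitz, and it is smooth outside $\{\sigma:\rho(\sqrt2\sigma)=(1,1)\}\cong\mathbb S^1\times\mathbb S^{N-3}$.

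In the region $\{|\rho-P_n|<3H_n\}$ the domains $\Omega_F$ and $\Omega_{F_n}$ coincide, so $U_n\in\mathbb H^1(\Omega_F)$. Let $\chi_n$ be a cutoff supported in this region and equal to $1$ on $\{|\rho-P_n|\le2H_n\}$. Replacing a test function $Z$ by $\chi_nZ$ does not change $\mathfrak a(U_n,Z)-\lambda_n\langle U_n,Z\rangle$. Moreover
$$\|\chi_nZ\|_{\mathbb H^1(\Omega_{F_n})}\le CH_n^{-1}\|Z\|_{\mathbb H^1(\Omega_F)}$$
with an absolute constant $C$. If $\lambda_n$ is chosen so that $CH_n^{-1}\le\mathrm e^{\lambda_n^p}$, then $\operatorname{Res}(U_n,\lambda_n)\le\mathrm e^{-\lambda_n^p}$ in $\Omega_F$.

The supports of the $U_n$ are disjoint and accumulate only on $\{\rho=(1,1)\}\subset\Gamma_F$. Given $\omega\Subset\Omega_F$, the function $U_n$ therefore vanishes on $\omega$ for large $n$. Assertions 1 and 2 now follow from (2.1), since $p>1$. ∎

## 4 Lack of finite-time stabilization

### 4.1 Proof of Theorem 1.2

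Take the domain of Theorem 1.3 with $p=2$. Suppose that $\Psi_0$ is steerable, and let $\Psi$ be a corresponding solution. Each interval $[0,t]$ with $t<T$ contains finitely many pulses, and $\Psi(t)\to0$. So $\Psi$ is bounded in $\mathbb L^2$ on $[0,T)$.

Choose a smooth function $\chi$ which vanishes on $\omega$ and equals $1$ near $\Gamma$. Then $\chi\Psi$ has no jumps, and between pulses
$$\frac12\frac{d}{dt}\|\chi\Psi\|^2+\mathfrak a(\chi\Psi,\chi\Psi)=\int_\Omega|\nabla\chi|^2\psi^2 .$$
It follows that $\chi\Psi\in L^2(0,T;\mathbb H^1)$.

For large $n$ we have $\chi=1$ near $\operatorname{supp}U_n$. Then $y_n(t)=\langle\Psi(t),U_n\rangle$ has no jumps, and
$$|y_n'+\lambda_ny_n|=|\mathfrak a(\chi\Psi,U_n)-\lambda_n\langle\chi\Psi,U_n\rangle|\le\mathrm e^{-\lambda_n^2}\|\chi\Psi\|_{\mathbb H^1}.$$
Multiply by $\mathrm e^{\lambda_nt}$, integrate, and use $y_n(T^-)=0$. This gives $|\langle\Psi_0,U_n\rangle|\le C\mathrm e^{\lambda_nT-\lambda_n^2}$, with $C$ independent of $n$. Every steerable datum therefore satisfies
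$$\sup_n\ \mathrm e^{2\lambda_n}|\langle\Psi_0,U_n\rangle|<\infty.\tag{4.1}$$
This condition does not involve $T$, $\omega$ or the controls.

The $U_n$ are orthonormal. Testing the residual against $U_n$ gives $\|U_n\|_{\mathbb H^1}\le C\sqrt{\lambda_n}$. Thus
$$\Psi_0=\sum_n\mathrm e^{-\lambda_n}U_n$$
belongs to $\mathbb H^1$ and violates (4.1). Finally, for each integer $k$, the set where the supremum in (4.1) is at most $k$ is closed and has empty interior in $\mathbb L^2$. The steerable data are therefore meagre. ∎

### 4.2 A bound valid in every Lipschitz domain

The following consequence of classical propagation of smallness shows that, in a fixed domain, $\lambda^p$ in Theorem 1.3 cannot be replaced by a function growing faster than all powers.

**Proposition 4.1.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain, and let $\omega\subset\Omega$ be open and nonempty. There is $p_0$ such that $\|Z\|\le\mathrm e^{\Lambda^{p_0}}\|z\|_{L^2(\omega)}$ for all $\Lambda\ge2$ and all $Z=(z,z_\Gamma)$ in the range of $\Pi_\Lambda$.*

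*Proof.* Let $\|Z\|=1$, so that $\|z\|_{H^1(\Omega)}^2\le2\Lambda$. The trace inequality (2.2), which holds in any bounded Lipschitz domain, gives $\|z\|_{L^2(\Omega)}^2\ge c/\Lambda$. The layer of width $d$ along $\Gamma$ contributes at most $Cd\Lambda$ to this quantity. Hence $|z(X)|\ge c\Lambda^{-1/2}$ at some point $X$ with $\operatorname{dist}(X,\Gamma)\ge c\Lambda^{-2}$.

Let $w(\cdot,s)$ be the bulk component of $(-\mathbf A)^{-1/2}\sinh(s\sqrt{-\mathbf A})Z$, the multiplier being $s$ on $\ker\mathbf A$. Then $w$ is harmonic in $\Omega\times\mathbb R$, is odd in $s$, and satisfies $\partial_sw(\cdot,0)=z$. Its norm in $L^2(\Omega\times(-1,1))$ is at most $\mathcal M=2\mathrm e^{\sqrt\Lambda}$.

Hölder stability for the Cauchy problem [1, Lemma 4] bounds the $L^2$ norm of $w$ on a fixed ball centred on $\omega\times\{0\}$ by $C\|z\|_{L^2(\omega)}^\theta\mathcal M^{1-\theta}$, with $\theta\in(0,1)$. Since $\Omega$ is Lipschitz, a Harnack chain of $O(\log\Lambda)$ balls joins this ball to $(X,0)$. The three-ball inequality [1, (3.9)] along the chain and the interior gradient estimate give
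$$c\Lambda^{-1/2}\le|\partial_sw(X,0)|\le\Lambda^C\mathcal M\big(\|z\|_{L^2(\omega)}/\mathcal M\big)^{\Lambda^{-C}}.$$
Taking logarithms proves the claim. ∎

## 5 Conclusions and possible extensions

For $N\ge4$, the $C^2$ hypothesis in [5] cannot be replaced by the assumption that the domain is Lipschitz and star-shaped. The observability estimate at one time, null controllability and finite-time stabilization all fail, for every time and every $\omega\Subset\Omega$, in a domain where the Dirichlet heat equation is observable.

Two questions are left open. The construction needs two independent angular variables, so it says nothing about $N=2$ or $N=3$. It also uses a large Lipschitz constant, which depends on $p$. We have not determined the smallest slope at which stabilization can fail, nor the best dependence of $p_0$ in Proposition 4.1 on that slope.
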